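# Worst-case learning rates of the inertial–viscosity Tseng algorithm and of Nesterov's method for smooth convex losses

Claude

*Autonomous unpublished manuscript*

**MSC:** 47H05, 49M37, 68Q32, 90C25

**Keywords:** Inclusion problem; Tseng's method; Viscosity; Inertia; Generalization; Data classification

**Abstract.** Inertial and viscosity splitting methods are often used to train classifiers, but their convergence theorems concern only the training sample. We study their excess population risk for convex, Lipschitz and smooth losses, in the worst case over all dimensions, with full-batch gradients and a constant step size. Without a regularizer, gradient descent attains $O(n^{-1/2})$ from $n$ samples. We prove that the exact order for Tseng's (extragradient) method and for Nesterov's method is $1/\log^2 n$, even with the best stopping time. Nesterov's method can have constant excess risk at every iteration after $O(\log n)$ steps. We then show that viscosity repairs Tseng's method. Take viscosity weights $\delta_r=b/(r+b)$, the contraction $\eta I$ and two inertial terms clipped at length at most $\delta_r^3$, and put $a=(1-\eta)b$. The rate is $n^{-2a/(1+2a)}$ up to logarithms for $0<a\le 1/2$, and it is the optimal $n^{-1/2}$ for $a>1/2$. The upper bounds with viscosity also hold with any closed convex regularizer.

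## 1. Introduction

Let $\mathbb H$ be a real separable Hilbert space, and consider the inclusion problem

$$\text{find } \hat t\in\mathbb H \text{ such that } 0\in (X+Y)\hat t. \tag{1.1}$$

In machine learning, (1.1) is built from a loss $\ell$, a convex regularizer $g$ and an i.i.d. sample $S=(\xi_1,\dots,\xi_n)$:

$$X=\nabla F_S,\qquad Y=\partial g,\qquad F_S=\frac1n\sum_{i=1}^n\ell(\cdot,\xi_i).$$

The real objective is $\Phi=F+g$, where $F=\mathbb E\,\ell(\cdot,\xi)$. An output $t$ is judged by its *excess risk* $\Phi(t)-\min\Phi$. Throughout, the losses are convex, Lipschitz and smooth, and bounds may not depend on the dimension.

The basic method for (1.1) is forward–backward splitting [2], $t_{r+1}=J^Y_\vartheta(t_r-\vartheta Xt_r)$, where $J^Y_\vartheta=(I+\vartheta Y)^{-1}$. For $g=0$ it is gradient descent. Stability arguments [3–5] bound its expected excess risk after $k$ steps by $O(1/k+k/n)$. At $k\approx\sqrt n$ this is the minimax rate $n^{-1/2}$ [6].

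The inertial version studied by Lorenz and Pock [7] is

$$w_r=t_r+\alpha_r(t_r-t_{r-1}),\qquad t_{r+1}=J^Y_\vartheta(w_r-\vartheta Xw_r). \tag{1.2}$$

With $\alpha_r=(r-1)/(r+2)$ it is Nesterov's method [8,9]. Attia and Koren [10] proved that this method is exponentially unstable. Their result excludes a proof of generalization by uniform stability, but does not show that the method overfits.

Tseng [11] introduced a correction step, which gives the extragradient method [12] when $Y=0$. Gibali and Thong [13] combined it with Moudafi's viscosity step [14]:

$$z_r=J^Y_\vartheta(t_r-\vartheta Xt_r),\quad y_r=z_r-\vartheta(Xz_r-Xt_r),\quad t_{r+1}=\delta_rf(y_r)+(1-\delta_r)y_r. \tag{1.3}$$

Here $f$ is an $\eta$-contraction. We evaluate it at $y_r$, as in [1], whereas [13] evaluates it at $t_r$. Kaewyong and Sitthithakerngkiet [15] added one clipped inertial term. Suantai, Chuasuk, Cholamjiak, Tan and Peeyada [1] added two, proved a strong convergence theorem, and reported good generalization in classification experiments. Viscosity is usually justified by strong convergence or by residual rates [16]. We ask what it does to the excess risk.

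Let $\delta_r=b/(r+b)$ and $f=\eta I$, and clip the inertial terms at length at most $\delta_r^3$. The experiments in [1] use parameters of this form. Put $a=(1-\eta)b$. For a constant step size and $g=0$ we obtain the following rates.

| Method | Worst-case excess risk with the best stopping time |
|---|---|
| Nesterov's method | $\asymp 1/\log^2 n$ |
| Tseng's method ($a=0$) | $\asymp 1/\log^2 n$ |
| Viscosity, $0<a<1/2$ | $n^{-2a/(1+2a)}$, up to a factor $\log^2 n$ |
| Viscosity, $a=1/2$ | $O(\sqrt{\log n/n})$ |
| Viscosity, $a>1/2$ | $O(n^{-1/2})$ |

Thus either Tseng's correction or Nesterov's inertia raises the sample size needed for accuracy $\epsilon$ from $\epsilon^{-2}$ to $\exp(\Theta(\epsilon^{-1/2}))$. For Tseng's method, enough viscosity restores $\epsilon^{-2}$.

Several earlier results are related. Empirical minimizers can overfit [17,18]. So can gradient descent on nonsmooth losses [19–21], and sharpness-aware methods on smooth ones [22]. The term $k/n$ is necessary for gradient descent [23]. The extragradient step need not be nonexpansive [24], and modified methods have been stabilized by regularization in [25,26]. To our knowledge, no earlier result excludes a polynomial learning rate for the extragradient method or for Nesterov's method on smooth convex losses.

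Our construction borrows three ideas: nearly orthogonal directions from [18], the encoding of the sample in the iterate from [20,21], and amplification by changing curvature from [10]. The new step is to amplify a different direction for each sample with one smooth convex function.

Section 2 contains two auxiliary lemmas. Section 3 proves the upper and lower bounds. Section 4 applies them to data classification.

## 2. Preliminaries

**Definition 2.1.** A function $B$ is *$L$-smooth* if $\nabla B$ is $L$-Lipschitz. Its Bregman distance is
$$D_B(t,t')=B(t)-B(t')-\langle\nabla B(t'),t-t'\rangle .$$

If $B$ is convex and $L$-smooth, then $\|\nabla B(t)-\nabla B(t')\|^2\le 2L\,D_B(t,t')$.

Let $H(u)=u^2/2$ for $0\le u\le1$ and $H(u)=u-1/2$ for $u\geq1$. For a nonempty closed convex set $\mathcal K$, the function $H(\operatorname{dist}(\cdot,\mathcal K))$ is the Moreau envelope of the distance to $\mathcal K$. It is therefore convex, $1$-Lipschitz and $1$-smooth.

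The following lemmas are known. We include short proofs of the forms that we need.

**Lemma 2.2.** ([27,28]) *Let $(p_i,d_i,A_i)$ be a nonempty family in $\mathbb H\times\mathbb H\times\mathbb R$ with $\|d_i\|\le1/4$. Suppose that*
$$Q_{ij}:=A_i-A_j-\langle d_j,p_i-p_j\rangle-\|d_i-d_j\|^2\ge0\quad\text{for all } i,j.$$
*Then some convex, $\frac14$-Lipschitz, $\frac12$-smooth function $A$ satisfies $A(p_i)=A_i$ and $\nabla A(p_i)=d_i$ for all $i$.*

**Proof.** Put $P(t)=\sup_j\{A_j+\langle d_j,t-p_j\rangle+\|d_j\|^2\}$. At $t=p_i-2d_i$ the $j$th term equals $A_i-\|d_i\|^2-Q_{ij}$, so the supremum is attained at $j=i$. Hence $P$ is finite and $\frac14$-Lipschitz, and $d_i\in\partial P(p_i-2d_i)$. Take $A(p)=\min_t\{P(t)+\frac14\|t-p\|^2\}$. □

**Lemma 2.3.** (cf. [3]) *Let the losses be $1$-Lipschitz and $1$-smooth. Suppose that $u=u(S)$ moves by at most $\sigma$ when one sample point is replaced. Then*
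$$\mathbb E\,(F-F_S)(u)\le\sigma,\qquad \mathbb E\|\nabla(F-F_S)(u)\|^2\le 4/n+8\sigma .$$

**Proof.** Let $u^i$ be obtained by replacing $\xi_i$ with an independent copy. Then $\mathbb EF(u)=\mathbb E\ell(u^i,\xi_i)\le\mathbb E\ell(u,\xi_i)+\sigma$, which gives the first claim.

The map $h(t,\xi)=\nabla\ell(t,\xi)-\nabla F(t)$ is bounded by $2$ and is $2$-Lipschitz in $t$. For $i\ne j$, integration over $\xi_i$ gives $\mathbb E\langle h(u^i,\xi_i),h(u^i,\xi_j)\rangle=0$. Thus $\mathbb E\langle h(u,\xi_i),h(u,\xi_j)\rangle\le8\sigma$. Expanding the square proves the second claim. □

## 3. Main results

We normalize the constants of the problem to one.

**Assumption 3.1.**

(i) The loss is measurable and $\ell(0,\xi)$ is integrable. Each $\ell(\cdot,\xi)$ is convex, $1$-Lipschitz and $1$-smooth.

(ii) The function $g$ is proper, convex and lower semicontinuous.

(iii) The function $\Phi$ has a minimizer $q$ with $\|q\|\le1$.

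**Assumption 3.2.** The parameters do not depend on $n$ or $S$. They satisfy $0<\vartheta<1$ and $\alpha,\beta,b\ge0$. The map $f$ is an $\eta$-contraction with $0\le\eta<1$, and
$$\delta_r=\frac b{r+b},\qquad 0\le\varepsilon_r,\varpi_r\le\delta_r^3 .$$

Let $\Pi_\varepsilon$ be the projection onto the ball of radius $\varepsilon$ about $0$.

**Algorithm 1** ([1], with a constant step size). Set $t_{-1}=t_0=t_1=0$. For $r\ge1$, compute

$$
\begin{aligned}
w_r&=t_r+\Pi_{\varepsilon_r}\big(\alpha(t_r-t_{r-1})\big)+\Pi_{\varpi_r}\big(\beta(t_{r-1}-t_{r-2})\big),\\
z_r&=J^Y_\vartheta(w_r-\vartheta Xw_r),\\
y_r&=z_r-\vartheta(Xz_r-Xw_r),\\
t_{r+1}&=\delta_rf(y_r)+(1-\delta_r)y_r .
\end{aligned}
$$

**Remark 3.3.** The projections are the inertial rules of [1] in another notation. The self-adaptive step size of [1] is constant if its increments are zero and its first value is at most its safety factor. For $b=0$, Algorithm 1 is Tseng's method.

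We write
$$a=(1-\eta)b,\qquad \gamma_r=\frac a{r+b},\qquad \pi_r=\prod_{j<r}(1-\gamma_j)\asymp r^{-a}.$$
The map $\delta_rf+(1-\delta_r)I$ is $(1-\gamma_r)$-Lipschitz. Positive constants $c,C$, and the meaning of "large $n$", depend only on the parameters of the method.

### 3.1. Upper bounds

Put $\Phi_S=F_S+g$ and $J=(I+\vartheta\,\partial\Phi_S)^{-1}$. We compare a Tseng step with an exact proximal step, in the spirit of [29].

**Lemma 3.4.** *Suppose that Assumptions 3.1 and 3.2 hold. For every $u\in\mathbb H$,*

$$\|y_r-Ju\|^2\le\|w_r-u\|^2+\|y_r-z_r\|^2, \tag{3.1}$$

$$\|y_r-Ju\|^2+c\|w_r-z_r\|^2\le\|w_r-u\|^2+C\|u-Ju\|^2 . \tag{3.2}$$

*Moreover,*

$$2\vartheta\big(\Phi_S(z_r)-\Phi_S(q)\big)+(1-\vartheta^2)\|w_r-z_r\|^2\le\|w_r-q\|^2-\|y_r-q\|^2 . \tag{3.3}$$

**Proof.** Omit the index $r$. We have $w-y\in\vartheta\,\partial\Phi_S(z)$ and $\|y-z\|\le\vartheta\|w-z\|$. Put $d=(w-y)-(u-Ju)$. Monotonicity gives $\langle d,z-Ju\rangle\ge0$. Since $w-u=(y-Ju)+d$,

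$$
\begin{aligned}
\|w-u\|^2&\ge\|y-Ju\|^2+2\langle d,y-z\rangle+\|d\|^2\\
&=\|y-Ju\|^2+\|(w-z)-(u-Ju)\|^2-\|y-z\|^2 .
\end{aligned}
$$

This proves (3.1). It also proves (3.2), because $\|p-p'\|^2\ge\vartheta\|p\|^2-\frac{\vartheta}{1-\vartheta}\|p'\|^2$. Finally, (3.3) follows from the subgradient inequality and the identity
$$\|w-q\|^2-\|y-q\|^2=2\langle w-y,z-q\rangle+\|w-z\|^2-\|y-z\|^2 .\qquad\square$$

Let $\zeta=\nabla F_S(q)-\nabla F(q)$. Then $\zeta\in\partial\Phi_S(q)$ and $\mathbb E\|\zeta\|^2\le1/n$.

**Lemma 3.5.** *Suppose that Assumptions 3.1 and 3.2 hold. For $k\ge2$, both $\sum_{r=k}^{2k}\|w_r-z_r\|^2$ and $\Phi_S(z_k)-\Phi_S(q)$ are at most $C(1/k+k\|\zeta\|^2)$.*

**Proof.** Put $D=1+k\|\zeta\|$. It suffices to prove the bound $CD^2/k$. We have $q=J(q+\vartheta\zeta)$ and

$$\Phi_S(t)-\Phi_S(q)\ge-\frac Dk\|t-q\|\quad\text{for all }t. \tag{3.4}$$

Taking $u=q+\vartheta\zeta$ in (3.2) gives
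$$\|y_r-q\|\le\|w_r-q\|+C\|\zeta\|,\qquad \|w_r-z_r\|\le C(\|w_r-q\|+\|\zeta\|).$$
Also $\|t_{r+1}-q\|\le(1-\gamma_r)\|y_r-q\|+C\gamma_r$ and $\|w_r-t_r\|\le2\delta_r^3$. By induction, all iterates of index at most $2k+1$ lie within $CD$ of $q$. Consequently $h_r:=w_{r+1}-y_r$ satisfies $\|h_r\|\le CD/k$ for $k/2\le r\le2k$.

In this range $\|w_{r+1}-q\|^2\le\|y_r-q\|^2+CD^2/k$. Sum (3.3) over $k/2\le r\le k$ and use (3.4). We obtain an index $j\in[k/2,k]$ with
$$\Phi_S(z_j)-\Phi_S(q)\le CD^2/k,\qquad \|w_j-z_j\|^2\le CD^2/k .$$

Define $u_j=w_j$ and $u_{r+1}=Ju_r+h_r$. Since $\|Ju-q\|\le\|u-q\|+\|\zeta\|$, we have $\|Ju_r-q\|\le CD$ for $j\le r\le2k$. The minimizing property of $J$ gives

$$
\begin{aligned}
2\vartheta\Phi_S(Ju_j)+\|u_j-Ju_j\|^2&\le2\vartheta\Phi_S(z_j)+\|w_j-z_j\|^2,\\
2\vartheta\Phi_S(Ju_{r+1})+\|u_{r+1}-Ju_{r+1}\|^2&\le2\vartheta\Phi_S(Ju_r)+\|h_r\|^2 .
\end{aligned}
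$$

Summing and using (3.4), we find
$$\Phi_S(Ju_k)-\Phi_S(q)\le CD^2/k,\qquad \sum_{r=j}^{2k}\|u_r-Ju_r\|^2\le CD^2/k .$$

Since $w_{r+1}-u_{r+1}=y_r-Ju_r$, inequality (3.2) telescopes. Thus $\sum_{r=j}^{2k}\|w_r-z_r\|^2$ and $\|y_k-Ju_k\|^2$ are at most $CD^2/k$. Finally,
$$\vartheta\big(\Phi_S(z_k)-\Phi_S(Ju_k)\big)\le\langle w_k-y_k,z_k-Ju_k\rangle\le CD^2/k.\qquad\square$$

**Lemma 3.6.** *Suppose that Assumption 3.1 holds. Let $t_r$ be generated by Algorithm 1 under Assumption 3.2, or by Nesterov's method from $0$. Let $\bar t_r$ be generated by the same method with $X=\nabla F$. Then $\mathbb E\|t_r-\bar t_r\|^2\le C_0^{\,r}/n$ for a constant $C_0\ge e$.*

**Proof.** The population run is deterministic. At each of its evaluation points $\bar w$,
$$\|\nabla F_S(w)-\nabla F(\bar w)\|\le\|w-\bar w\|+\|\nabla(F_S-F)(\bar w)\|,$$
and the last term has mean square at most $1/n$. All other operations are uniformly Lipschitz. The claim follows by induction. □

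**Theorem 3.7.** *Suppose that Assumptions 3.1 and 3.2 hold. For large $n$ and all $k\ge\log n$, Algorithm 1 satisfies*

$$\mathbb E\,\Phi(z_k)-\min\Phi\le C\Big(\frac kn+R(k)\Big),\qquad
R(k)=\begin{cases}1/k,&a>1/2,\\ (\log k)/k,&a=1/2,\\ (\log n)^{2a-1}k^{-2a},&0\le a<1/2.\end{cases}$$

*If $a=0$ and $g=0$, one may take $R(k)=1/k+1/\log^2n$.*

**Proof.** Let $K=\lfloor\log n/(2\log C_0)\rfloor$, and define
$$u_K=\bar t_K,\qquad u_{r+1}=\delta_rf(Ju_r)+(1-\delta_r)Ju_r .$$
Replacing one sample point changes $X$, and hence $J$, by at most $2/n$ uniformly. The point $u_K$ is deterministic and each step is nonexpansive. Thus Lemma 2.3 applies to $u_k$ with $\sigma=2k/n$.

Put $\Delta_r=\|t_r-u_r\|$. Lemma 3.6 gives $\mathbb E\Delta_K^2\le n^{-1/2}\le1/k+k/n$. By (3.1),
$$\Delta_{r+1}^2\le(1-\gamma_r)^2\big[(\Delta_r+2\delta_r^3)^2+\|y_r-z_r\|^2\big].$$
Induction and the triangle inequality in $\mathbb R^2$ yield
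$$\frac{\Delta_k}{\pi_k}\le\frac{\Delta_K}{\pi_K}+\sum_{r=K}^{k-1}\frac{2\delta_r^3}{\pi_r}+\Big(\sum_{r=K}^{k-1}\frac{\|y_r-z_r\|^2}{\pi_r^2}\Big)^{1/2}.$$
Since $\sum\delta_r^2<\infty$, the Cauchy–Schwarz inequality gives

$$\Delta_k^2\le C\Delta_K^2+C\sum_{r=K}^{k-1}\Big(\frac rk\Big)^{2a}\big(\|y_r-z_r\|^2+\delta_r^4\big). \tag{3.5}$$

Split the sum into blocks $[m,2m)$ with $m=K,2K,4K,\dots$. By Lemma 3.5, each block has expectation at most $C(m/k)^{2a}(1/m+m/n)$. Therefore

$$\mathbb E\Delta_k^2\le C(k/n+R(k)). \tag{3.6}$$

Next, suppose that $a=0$ and $g=0$. Then $w_{r+1}=y_r=w_r-\vartheta Xz_r$, so monotonicity gives $\langle Xw_{r+1}-Xw_r,Xz_r\rangle\le0$. As in [24],
$$\|Xw_{r+1}\|^2-\|Xw_r\|^2\le\|Xw_{r+1}-Xz_r\|^2-\|Xw_r-Xz_r\|^2\le-(1-\vartheta^2)\|Xw_r-Xz_r\|^2 .$$
Hence $\|w_r-z_r\|=\vartheta\|Xw_r\|$ is nonincreasing. Lemma 3.5, applied at $\lfloor K/2\rfloor$, now gives
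$$\sum_{r\ge K}\|y_r-z_r\|^2\le C\|w_K-z_K\|^2\le C(K^{-2}+\|\zeta\|^2).$$
By (3.5), estimate (3.6) holds with $R(k)=1/k+1/\log^2n$ in this case.

Finally, put $\Gamma=F-F_S$. This function is $2$-smooth, so
$$\Phi(z_k)-\Phi(q)\le\Phi_S(z_k)-\Phi_S(q)-\Gamma(q)+\Gamma(u_k)+\tfrac12\|\nabla\Gamma(u_k)\|^2+\tfrac32\|z_k-u_k\|^2 .$$
Here $\mathbb E\Gamma(q)=0$ and $\|z_k-u_k\|\le\|z_k-w_k\|+2\delta_k^3+\Delta_k$. In every case $R(k)\ge1/k$. Lemmas 2.3 and 3.5, together with (3.6), complete the proof. □

### 3.2. Construction of hard learning problems

For the rest of Section 3, let $g=0$ and $f=\eta I$. Both methods then commute with linear isometries. We first run a method in a small space against prescribed gradients, and then realize that run by a learning problem.

Fix $\mu\in[1/n,1/4]$ and put $\varsigma=1/(4\sqrt n)$. Let $B$ be a convex, $\frac18$-Lipschitz, $\frac14$-smooth function on $\mathbb R^l$, $l\le2$, with a minimizer in the unit ball. The *model space* consists of the points $(\tau,s,x)\in\mathbb R^l\times\mathbb R\times\mathbb C$, where $\mathbb C$ is the Euclidean plane. The coordinate $\tau$ is a clock, $s$ records the sample, and $x$ will be the direction of overfitting.

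A *query* is a request for a value of $X$. In a *model run*, the method starts at $0$, and its $j$th query $(\tau_j,s_j,x_j)$ is answered by
$$\big(\nabla B(\tau_j),\ \mu s_j-\varsigma+\sigma_j,\ G_j\big).$$
Each query is of one of three types:

- *idle*: $\sigma_j=0$ and $G_j=0$;
- *kick*: $\sigma_j=0$ and $\langle G_j,x_j\rangle\ge8|G_j|^2$;
- *seed*: $x_j=0$, $|s_j|\ge1/n$, $\sigma_j=n^{-2}\operatorname{sign}s_j$ and $G_j=n^{-3}$.

The run is *admissible* if $|s_j|\le1/(4\mu)$ and $|x_j|\le1$ for all $j$, and

$$\tfrac12D_B(\tau_i,\tau_j)+2|G_j|^2\ge\langle G_j,x_i\rangle_++\frac1n\quad\text{whenever $j$ is not idle and $i\ne j$.} \tag{3.7}$$

**Lemma 3.8.** *Let $n$ be large, and let an admissible model run be given. There is a problem satisfying Assumption 3.1, with $g=0$ and $\dim\mathbb H\le3n^4$, for which the following holds with probability at least $1-1/n$. The run on $F_S$ is the image of the model run under a linear isometry $U_S$, and*

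$$F(U_S(\tau,s,x))-\min F\ge B(\tau)-\min B+\frac\mu2s^2+\frac1{16}\Big(|x|-\frac1n\Big)_+^2 \tag{3.8}$$

*whenever $|s|\le1/(4\mu)$ and $|x|\le1$.*

**Proof.** Let $\xi$ be uniform on the signed basis vectors $\pm e_1,\dots,\pm e_{n^3}$ of $\mathbb R^{n^3}$. Call $S$ *good* if its $n$ indices are distinct. This has probability at least $1-1/n$. We identify a good sample with the set of its elements. The unit vectors $\nu_S=n^{-1/2}\sum_{\xi\in S}\xi$ satisfy $\langle\nu_S,\nu_{S'}\rangle\le1-1/n$ for $S\ne S'$.

Choose unit vectors $\chi_S\in\mathbb R^{n^4}$ with $|\langle\chi_S,\chi_{S'}\rangle|\le1/n$ for $S\neq S'$. Normalized random sign vectors have this property with positive probability. Indeed, a pair fails with probability at most $2e^{-n^2/2}$ by Hoeffding's inequality, and there are at most $(2n^3)^{2n}$ pairs. Put
$$\mathbb H=\mathbb R^l\times\mathbb R^{n^3}\times\mathbb C^{n^4},\qquad U_S(\tau,s,x)=(\tau,s\nu_S,x\chi_S).$$

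Let $\psi_j=\frac12(\sigma_js_j+\langle G_j,x_j\rangle)$. All three types of query satisfy $\psi_j\ge4(\sigma_j^2+|G_j|^2)$. We apply Lemma 2.2 to the data
$$\big(U_S(\tau_j,s_j,x_j),\ U_S(\nabla B(\tau_j),\sigma_j,G_j),\ B(\tau_j)+\psi_j\big)$$
for all $j$ and all good $S$. We also include every point $(\tau,0,0)$ as an idle query.

For the pair $(i,S),(j,S')$, use $\|\nabla B(\tau_i)-\nabla B(\tau_j)\|^2\le\frac12D_B(\tau_i,\tau_j)$ and the bound on $\psi$. This gives
$$Q\ge\tfrac12D_B(\tau_i,\tau_j)+2|G_j|^2-\Big[\sigma_js_i\langle\nu_S,\nu_{S'}\rangle+\langle G_j,x_i\rangle\langle\chi_S,\chi_{S'}\rangle\Big].$$
The bracket vanishes if $j$ is idle or $i$ is an added point. It is at most $\langle G_j,x_i\rangle_++1/n$ for a kick, and at most $1/n$ for a seed. By (3.7), only the case $i=j$, $S\neq S'$ remains. There
$$Q=(\sigma_js_j-2\sigma_j^2)(1-\langle\nu_S,\nu_{S'}\rangle)+(\langle G_j,x_j\rangle-2|G_j|^2)(1-\langle\chi_S,\chi_{S'}\rangle).$$
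This is nonnegative for a kick. For a seed it is at least $(n^{-3}-2n^{-4})/n-4n^{-6}>0$.

Let $A$ be the resulting function. By convexity and the added data, $A(\tau,\mathbf s,\mathbf x)\ge B(\tau)=A(\tau,0,0)$. Define
$$\mathcal K_\xi=\operatorname{conv}\{x\chi_S:\ |x|\le1,\ S\text{ good},\ \xi\in S\},$$
$$\ell((\tau,\mathbf s,\mathbf x),\xi)=A(\tau,\mathbf s,\mathbf x)+\frac{H(4\mu\|\mathbf s\|)}{16\mu}-\frac{\langle\xi,\mathbf s\rangle}4+\frac{H(\operatorname{dist}(\mathbf x,\mathcal K_\xi))}4 .$$
This loss is convex, $1$-Lipschitz and $1$-smooth. Since $\mathbb E\xi=0$ and $0\in\mathcal K_\xi$, each minimizer $\tau^*$ of $B$ gives a minimizer $(\tau^*,0,0)$ of $F$.

Let $S$ be good. For $\xi\in S$, the last term of the loss has zero gradient at $x_j\chi_S$. Thus $\nabla F_S$ at the image of the $j$th query is the image of the $j$th answer. By induction, the run on $F_S$ is the image of the model run.

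For $\xi\notin S$ and $x\neq0$, testing against $x\chi_S/|x|$ gives $\operatorname{dist}(x\chi_S,\mathcal K_\xi)\ge|x|-1/n$. Since $\mathbb P(\xi\notin S)\ge1/2$, inequality (3.8) follows. □

### 3.3. The lower bound for Algorithm 1

**Theorem 3.9.** *Suppose that Assumption 3.2 holds with $f=\eta I$ and $0\le a<1/2$. For each large $n$ there is a problem satisfying Assumption 3.1, with $g=0$ and $\dim\mathbb H\le3n^4$, such that with probability at least $1-1/n$*
$$F(t)-\min F\ge\frac{c\,n^{-2a/(1+2a)}}{\log^2n}\qquad\text{for every }t\in\operatorname{conv}\{w_r,z_r:r\ge1\}.$$

In particular, neither early stopping nor averaging avoids the bound.

**Proof.** Put $\mu=n^{-1/(1+2a)}$ and $v=1/(\Lambda\log n)$, where $\Lambda$ is a large constant chosen below. Define $B$ on $\mathbb R$ by
$$B'(\tau)=-v\min\Big\{1-\frac1{20}\cdot\frac{\tau-1/4}{v+|\tau-1/4|},\ 4(1-\tau)_+\Big\}.$$
It meets the conditions of Section 3.2 and is minimized at $1$. Moreover,

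$$B''(\tau)=\frac1{20}\Big(1+\frac{|\tau-1/4|}v\Big)^{-2}\ \ (\tau\le0.7),\qquad B(\tau)-\min B\ge\frac v6(1-\tau)^2\ \ (|\tau|\le1). \tag{3.9}$$

We construct a model run that is idle up to iteration $r_0=\lceil1/(10v)\rceil$.

**Step 1. The clock.** This step is valid for any later choice of seeds and kicks. Let $W_r,Z_r,V_r$ be the $\tau$-coordinates of $w_r,z_r,y_r$, and put $\omega=-\vartheta B'$. Then
$$Z_r=W_r+\omega(W_r),\qquad V_r=W_r+\omega(Z_r),\qquad W_{r+1}=(1-\gamma_r)V_r+\iota_{r+1},$$
where the inertial term satisfies $|\iota_r|\le2\delta_r^3$. For each fixed $r$ we have $t_r\to0$, and hence $\iota_r\to0$, as $n\to\infty$. By dominated convergence, $\sum_r|\iota_r|=o(1)$.

We have $0\le\omega\le1.05\vartheta v$ everywhere, and $\omega\ge0.95\vartheta v$ on $(-\infty,0.7]$. Since $(1-\gamma_r)(r+b+a)\le r+b$, induction gives, uniformly in $r$,
$$-o(1)\le W_r\le\frac{1.05\vartheta v}{1+a}(r+b-1)+o(1).$$
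Thus $W_r,Z_r<1/8$ for $r\le r_0$. Since $a/(1+a)<1/3$, we also have $-o(v)\le\gamma_rV_r\le0.35\vartheta v+o(v)$ for $r\ge r_0$. For such $r$,

$$|W_{r+1}-W_r|\le1.06\vartheta v,\qquad W_{r+1}-W_r\ge0.59\vartheta v\ \text{ if }W_r\le0.6 . \tag{3.10}$$

So the clock increases until it passes $1/2$, and then stays above $1/2$. It never exceeds $1$. Indeed, $W_r\le1$ implies $V_r\le Z_r\le1$, and $2\delta_{r+1}^3\le\gamma_r/8$ for $r\geq r_0$.

The set $\mathcal I=\{r:1/6\le W_r\le1/4\}$ is an interval $[r_1,r_2]$ of length at least $1/(14v)$, and $r_1,r_2\asymp1/v$. Put $m_r=1+|W_r-1/4|/v$. For $r$ within distance $2$ of $\mathcal I$, (3.9) and (3.10) give
$$W_{r+2}-Z_r\ge0.1\vartheta v,$$
$$Z_r-W_{r+1}=\omega(W_r)-\omega(Z_r)+\gamma_rV_r-\iota_{r+1}\ge\omega(W_r)-\omega(Z_r)\ge cv\,m_r^{-2}.$$
The clock values therefore interlace as $W_{r+1}<Z_r<W_{r+2}$. The map $\tau\mapsto\tau+\omega(\tau)$ is increasing. Hence, for $r\in\mathcal I$, each of $W_r,Z_r$ is at distance at least $cv\,m_r^{-2}$ from the clock value of every other query. By (3.9),

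$$D_B(\tau_i,\tau_j)\ge cv^2m_r^{-6}\quad\text{if query $j$ belongs to iteration $r\in\mathcal I$ and $i\ne j$.} \tag{3.11}$$

**Step 2. The seed.** Suppose that iteration $r$ is idle and $|s(z_r)|<1/n$. Since $s(z_r)=(1-\vartheta\mu)s(w_r)+\vartheta\varsigma$, we get $s(w_r)=-(\vartheta+o(1))\varsigma$ and $s(t_{r+1})=o(\varsigma)$. If this happens at $r,r+1,r+2$, then $s(w_{r+3})=o(\varsigma)$, and so $|s(z_{r+3})|\ge1/n$. We can therefore place one seed at $z_r$ for some $r\in[r_1,r_1+3]$.

Put $\mu'=\vartheta\mu(1-\vartheta\mu)$. The seed and the inertial terms have bounded total size, so
$$s(w_r)=\frac{\mu'\varsigma}\mu\sum_{j<r}(1-\mu')^{r-1-j}\frac{\pi_r}{\pi_j}+O(1).$$
Also, $s(z_r)$ lies between $s(w_r)$ and $\varsigma/\mu$. Note that $\varsigma/\mu\to\infty$, because $a<1/2$. For $r>1/\mu$, keep only the last $\lfloor1/(2\mu)\rfloor$ terms of the sum. We obtain

$$-C\le s\le\frac\varsigma\mu+C\le\frac1{4\mu}\ \text{ at all queries},\qquad s\ge\frac{c\varsigma}\mu\ \text{ in iterations }r>\frac1\mu . \tag{3.12}$$

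**Step 3. Amplification.** Let $\kappa>0$ be a small constant. Call an iteration $r\in\mathcal I$ after the seed *active* if $x=x(w_r)$ satisfies $|x|\le\kappa v\,m_r^{-6}$. In an active iteration, put $h=\vartheta/16$ and answer with
$$G=\frac{1+\mathrm i}{16}\,x\ \text{ at }w_r,\qquad G=-\frac{\mathrm ih}8\,x\ \text{ at }z_r .$$
Since $x(z_r)=(1-h-\mathrm ih)x$, both answers are kicks. They give
$$x(y_r)=\Big(1+\frac{\mathrm i\vartheta^2}{128}\Big)x .$$
All remaining queries are idle.

The inertial terms after $r_0$ have total length $O(v^2)$. Hence $|x|\le3\kappa v$ at every query. For a kick $j$ in iteration $r$, it follows that $|G_j||x_i|\le3\kappa^2v^2m_r^{-6}$. Also, $v^2m_r^{-6}\ge v^8\gg1/n$ on $\mathcal I$. By (3.11), condition (3.7) holds at the seed and at all kicks if $\kappa$ is small. Thus the run is admissible.

By (3.10), the effective inertial coefficients are $O(\delta_r^3/v)=O(v^2)$ for $r_1\le r\le r_2+1$. An induction starting at the seed gives
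$$|x(t_r)|\ge\tfrac12|x(t_{r-1})|,\qquad |x(w_r)-x(t_r)|=O(v^2)\,|x(t_r)|$$
in this range. Put $\lambda=|1+\mathrm i\vartheta^2/128|^{1/2}>1$. For large $n$, an active iteration multiplies $|x(w_r)|$ by at least $\lambda$, and an inactive one by at least $1/2$.

Choose $\Lambda$ so that $\lambda^{1/(15v)}\ge n^4$. The seed has size of order $n^{-3}$, so some later iteration in $\mathcal I$ is inactive. Let $r_2-k$ be the last one. Since $m_{r_2-k}\le C(k+1)$, the point $x_*=x(w_{r_2+1})$ satisfies
$$|x_*|\ge c\kappa v\,\lambda^k(k+1)^{-6}\ge c\kappa v .$$
For $r>r_2$, only viscosity and inertia act on $x$. Since $\sum_{j>r_2}j^{-3}(jv)^a=O(v^2)$,

$$x(z_r)=x(w_r)=\frac{\pi_r}{\pi_{r_2+1}}\big(x_*+O(v^2)\big)\qquad(r>r_2). \tag{3.13}$$

**Step 4. The excess risk.** Put $\theta=\mu^a$, so that $\theta^2=1/(n\mu)=n^{-2a/(1+2a)}$. Let $(\tau,s,x)$ be a convex combination of queries. Let $\rho_1,\rho_2,\rho_3$ be the total weights of the iterations $r\le r_2$, $r_2<r\le1/\mu$ and $r>1/\mu$, respectively. Fix a small constant $c_1\le1/3$.

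*Case 1: $\rho_3\ge1/3$.* By (3.12), $\mu s^2\ge c\varsigma^2/\mu\ge c\theta^2$.

*Case 2: $\rho_1\ge c_1\theta$.* The clock is at most $1/3$ up to iteration $r_2$, so $1-\tau\ge\frac23c_1\theta$. By (3.9), $B(\tau)-\min B\ge cv\theta^2$.

*Case 3: neither case holds.* Then $\rho_2\ge1/3$. By (3.13), the component of $x$ along $x_*$ is at least $c\kappa v\theta-3\kappa v\,c_1\theta$, where $c$ does not depend on $c_1$. For small $c_1$ this gives $|x|\ge cv\theta\gg1/n$.

In each case, (3.8) gives excess risk at least $cv^2\theta^2$. □

### 3.4. Nesterov's method

**Theorem 3.10.** *Let $t_r$ be generated by (1.2) with $g=0$, $t_0=t_1=0$, $0<\vartheta\le1$ and $\alpha_r=(r-1)/(r+2)$. Let $n$ be large.*

*(i) There is an index $k\asymp\log n$ such that $\mathbb EF(t_k)-\min F\le C/\log^2n$ for every problem satisfying Assumption 3.1.*

*(ii) There is such a problem, with $\dim\mathbb H\le3n^4$, for which with probability at least $1-1/n$*
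$$F(t_r)-\min F\ge\frac c{\log^2n}\ \text{ for all }r\ge1,\qquad F(t_r)-\min F\ge c\ \text{ for all }r\ge C\log n .$$

**Proof.** (i) The classical estimate [8,9] gives $F(\bar t_k)-\min F\le C/k^2$ for the population run. Apply Lemma 3.6 with $k=\lfloor\log n/(2\log C_0)\rfloor$, and use that $F$ is $1$-Lipschitz.

(ii) Put $\mu=1/n$, $v=1/(\Lambda\log n)$, $M=\lceil16/\vartheta\rceil$ and $c_0=1/(10(M+2)^2)$. We use two clocks:
$$B(\tau,\tau')=v^2H\big((\tfrac12-\tau)_+\big)+v^2H\big((\tfrac12-\tau')_+\big)+c_0H\big((\tau'-\tfrac14)_+\big).$$
This function meets the conditions of Section 3.2. There is one query $w_r=(\tau_r,\tau_r',s_r,x_r)$ per iteration. If $d_r$ is its answer and $\mathbf p_r=w_r-t_r$ is the momentum, then

$$\mathbf p_{r+1}=\alpha_{r+1}(\mathbf p_r-\vartheta d_r),\qquad w_{r+1}=w_r-\vartheta d_r+\mathbf p_{r+1}. \tag{3.14}$$

For $i>r$, put
$$\Sigma(r,i)=\sum_{j=r+1}^i\alpha_{r+1}\cdots\alpha_j=\sum_{j=r+1}^i\frac{r(r+1)(r+2)}{j(j+1)(j+2)}\asymp\min\{i-r,r\}.$$

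**Step 1. The clocks.** In (3.14), a constant force $-\vartheta d_r=\phi$ produces the momentum $\phi(r-1)/4$. The force on $\tau$ is nonnegative, and it is of order $v^2$ while $\tau\le2/5$. Hence $\tau_r$ is nondecreasing, and $\tau_{r+1}-\tau_r\asymp v^2r$ until $\tau_r$ exceeds $2/5$. While $1/16\le\tau_r\le2/5$, we have $r\asymp1/v$ and $\alpha_r=1-O(v)$, and the increments are of order $v$.

Let $r_2-1$ be the first index with $\tau_r>1/4$. The two clocks agree up to this index. Let $P\asymp v$ be their momentum there. Through index $r_2+M$, the increments of $\tau'$ are at most $2P$. The last term of $B$ therefore has derivative at most $2c_0(M+2)P$ at these queries. By (3.14) and the choice of $c_0$, the increments of $\tau'$ between indices $r_2-1$ and $r_2+M$ are at least $P/2$. Writing $D_{ij}$ for the Bregman distance in (3.7), we obtain

$$D_{i,r_2}\ge c_0P^2/8\ge cv^2\qquad(i\le r_2+M,\ i\ne r_2). \tag{3.15}$$

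**Step 2. The seed.** Place the seed at the first index with $\tau_r\ge1/16$. Until then the force on $s$ lies in $[\vartheta\varsigma/2,\vartheta\varsigma]$. Thus $s_r\asymp\varsigma v^{-2}\ge1/n$ at the seed.

After the seed, the descent inequality for a gradient step and the bound $\alpha_r\le1$ show that
$$\frac\mu2\Big(s(t_r)-\frac\varsigma\mu\Big)^2+\frac1{2\vartheta}\big(s(t_r)-s(t_{r-1})\big)^2$$
is nonincreasing. It is $O(1)$ just after the seed. Hence $|s|=O(\sqrt n)\le1/(4\mu)$ at all $t_r$ and $w_r$.

**Step 3. Small kicks.** The coordinate $x$ remains real. Let $p_r$ be its momentum, and put $\varrho_r=x_r/p_r$. Just after the seed, $|p_r|\asymp n^{-3}$ and $\varrho_r=2+o(1)$.

Whenever $\varrho_r\ge32/\vartheta$, apply the kick $G_r=4p_r/\vartheta$. Otherwise the query is idle. By (3.14),

$$
\begin{aligned}
\text{idle:}\quad&p_{r+1}=\alpha_{r+1}p_r,&&\varrho_{r+1}=1+\varrho_r/\alpha_{r+1},\\
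\text{kick:}\quad&p_{r+1}=-3\alpha_{r+1}p_r,&&\varrho_{r+1}=1-(\varrho_r-4)/(3\alpha_{r+1}).
\end{aligned}
$$

Thus $|\varrho_r|\le32/\vartheta+2$, and each idle step increases $\varrho_r$ by at least $1/2$. Kicks occur at bounded intervals, and $|p_r|$ at least doubles from one kick to the next.

Stop this procedure at the first index $r_1$ with $|p_{r_1}|\ge\kappa v^2$, where $\kappa$ is a small constant. It takes at most $C\log n$ steps, with $C$ independent of $\Lambda$. Choose $\Lambda$ so large that $\tau_{r_1}\le1/8$. Then $|p_{r_1}|\le3\kappa v^2$, and $|x_r|,|G_r|\le C\kappa v^2$ up to $r_1$.

Let the queries $r_1,\dots,r_2-1$ be idle. Then $x_i=x_{r_1}+p_{r_1}\Sigma(r_1,i)$ for $r_1<i\le r_2$. Since $r_2-r_1\asymp1/v$, we get $|x_{r_2}|\asymp\kappa v$.

**Step 4. One large kick.** Put $G_{r_2}=x_{r_2}/8$, and let all later queries be idle. By (3.14),

$$x_i=x_{r_2}\Big[1-\frac\vartheta8-\Big(\frac\vartheta8+O(v)\Big)\Sigma(r_2,i)\Big]\qquad(i>r_2). \tag{3.16}$$

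In particular, $|x_i|\le C\kappa\le1$. We verify (3.7) in four cases.

- If $j<r_1$ is not idle and $i\le r_2$, then $D_{ij}\ge cv^4|i-j|^2$ and $|G_j||x_i|\le C\kappa^2v^4|i-j|$.
- If $j<r_1$ is not idle and $i>r_2$, then $D_{ij}\ge v^2/128$ and $|G_j||x_i|\le C\kappa^2v^2$.
- If $j=r_2$ and $i\le r_2+M$, then $|G_j||x_i|\le C\kappa^2v^2$, and (3.15) applies.
- If $j=r_2$ and $i>r_2+M$, the bracket in (3.16) is negative. Hence $\langle G_j,x_i\rangle_+=0$, while $2|G_j|^2\ge1/n$.

The run is therefore admissible for small $\kappa$ and large $n$.

At $t_1$, and at $t_{r+1}$ when $\tau_r\le3/8$, the first clock is at most $2/5$. Then (3.8) gives excess risk at least $v^2/200$. If $\tau_r>3/8$, then $r-r_2\ge c/v$, and (3.16) gives $|x(t_{r+1})|=|x_r|\ge c\kappa$. In this case (3.8) gives a constant excess risk. The second case holds for all $r\ge C/v$. □

## 4. Application

We now draw the consequences for data classification.

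**Corollary 4.1.** *Suppose that Assumptions 3.1 and 3.2 hold, and let $n$ be large. The expected excess risk of $z_k$ in Algorithm 1 is*

*(i) $O(n^{-1/2})$ at $k=\lceil\sqrt n\rceil$, if $a>1/2$;*

*(ii) $O(\sqrt{\log n/n})$ at $k=\lceil\sqrt{n\log n}\rceil$, if $a=1/2$;*

*(iii) $O(n^{-2a/(1+2a)})$ at $k=\lceil n^{1/(1+2a)}\rceil$, if $0<a<1/2$;*

*(iv) $O(1/\log^2n)$ at $k=\lceil\sqrt n\rceil$, if $a=0$ and $g=0$.*

*For $f=\eta I$, no stopping or averaging rule improves the worst case in (iv) by more than a constant factor, or in (iii) by more than a factor $O(\log^2n)$.*

**Proof.** Substitute these values of $k$ into Theorem 3.7, and compare with Theorem 3.9. □

Consider an extreme learning machine with a fixed hidden layer, hidden-layer output $h$ and class label $y$. Its cross-entropy loss is
$$\ell(Q,(h,y))=\log\sum_i e^{(Qh)_i}-(Qh)_y .$$
This loss satisfies Assumption 3.1(i) when $\|h\|\le1/\sqrt2$. Let $g$ be an $\ell_1$ penalty, and suppose that Assumption 3.1(iii) holds. Corollary 4.1(i) then gives the rate $n^{-1/2}$, with a constant independent of the numbers of hidden nodes and classes.

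**Remark 4.2.** The classification experiments in [1] use $\delta_r=1/(5r+1)$ and $\eta=1/6$. This gives $a=1/6$, for which the worst-case rate in our setting is $n^{-1/4}$ up to logarithms. The choice $\delta_r=1/(r+1)$ gives $a=5/6$ and the optimal rate, at the same cost per iteration. The losses in our lower bounds are specially constructed, so the bounds do not assert that the least-squares models of [1] overfit.

## 5. Conclusions

On smooth convex Lipschitz losses, with full-batch gradients, constant steps and no regularizer, Tseng's method and Nesterov's method have worst-case learning rate $1/\log^2n$. Both can amplify a small trace of the sample until it causes overfitting. The viscosity step in Algorithm 1 damps this error, and the optimal exponent $1/2$ is reached exactly when $(1-\eta)b\ge1/2$. Viscosity therefore has a statistical role even in finite dimensions, where weak and strong convergence coincide. We have not determined the exact logarithmic factors for $0<a\le1/2$, and our results do not cover step sizes that vary with the data.

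## References

[1] S. Suantai, P. Chuasuk, W. Cholamjiak, B. Tan, P. Peeyada, A self-adaptive two-step inertial–viscosity algorithm for monotone inclusion problems with applications to medical image restoration and multi-class classification, J. Comput. Appl. Math. 491 (2027) 118047.

[2] P.L. Lions, B. Mercier, Splitting algorithms for the sum of two nonlinear operators, SIAM J. Numer. Anal. 16 (1979) 964–979.

[3] O. Bousquet, A. Elisseeff, Stability and generalization, J. Mach. Learn. Res. 2 (2002) 499–526.

[4] M. Hardt, B. Recht, Y. Singer, Train faster, generalize better: stability of stochastic gradient descent, ICML, 2016.

[5] Y. Chen, C. Jin, B. Yu, Stability and convergence trade-off of iterative optimization algorithms, arXiv:1804.01619.

[6] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[7] D.A. Lorenz, T. Pock, An inertial forward-backward algorithm for monotone inclusions, J. Math. Imaging Vis. 51 (2015) 311–325.

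[8] Y. Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, Soviet Math. Dokl. 27 (1983) 372–376.

[9] W. Su, S. Boyd, E.J. Candès, A differential equation for modeling Nesterov's accelerated gradient method: theory and insights, J. Mach. Learn. Res. 17 (2016).

[10] A. Attia, T. Koren, Algorithmic instabilities of accelerated gradient descent, NeurIPS, 2021.

[11] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000) 431–446.

[12] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekon. Mat. Metody 12 (1976) 747–756.

[13] A. Gibali, D.V. Thong, Tseng type methods for solving inclusion problems and its applications, Calcolo 55 (2018) 49.

[14] A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000) 46–55.

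[15] N. Kaewyong, K. Sitthithakerngkiet, Modified Tseng's method with inertial viscosity type for solving inclusion problems and its application to image restoration problems, Mathematics 9 (2021) 1104.

[16] Z. Chen, A unifying view of anchoring via operator-side Tikhonov regularization, arXiv:2605.30905.

[17] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan, Stochastic convex optimization, COLT, 2009.

[18] V. Feldman, Generalization of ERM in stochastic convex optimization: the dimension strikes back, NeurIPS, 2016.

[19] I. Amir, T. Koren, R. Livni, SGD generalizes better than GD (and regularization doesn't help), COLT, 2021.

[20] M. Schliserman, U. Sherman, T. Koren, The dimension strikes back with gradients: generalization of gradient methods in stochastic convex optimization, ALT, 2025.

[21] R. Livni, The sample complexity of gradient descent in stochastic convex optimization, NeurIPS, 2024.

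[22] M. Schliserman, S. Vansover-Hager, T. Koren, Flat minima and generalization: insights from stochastic convex optimization, preprint, 2025.

[23] P. Zhang, J. Teng, J. Zhang, Lower generalization bounds for GD and SGD in smooth stochastic convex optimization, preprint, 2023.

[24] E. Gorbunov, N. Loizou, G. Gidel, Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity, AISTATS, 2022.

[25] A. Attia, T. Koren, Uniform stability for first-order empirical risk minimization, COLT, 2022.

[26] L. Zhang, J. Yang, A. Karbasi, N. He, Optimal guarantees for algorithmic reproducibility and gradient complexity in convex optimization, NeurIPS, 2023.

[27] A.B. Taylor, J.M. Hendrickx, F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, Math. Program. 161 (2017) 307–345.

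[28] D. Azagra, C. Mudarra, An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces, J. Math. Anal. Appl. 446 (2017) 1167–1182.

[29] M.V. Solodov, B.F. Svaiter, A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator, Set-Valued Anal. 7 (1999) 323–345.
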